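# A short proof of asymptotic optimality for model averaging with averaging covariance matrix

Claude

*Autonomous unpublished manuscript*

**Highlights**

- The optimality theorem of Zhao, Zhang and Gao (2016) is proved from first principles in three short steps.
- One convexity inequality replaces the uniform convergence of loss to risk.
- One identity replaces the separate analysis of the estimated covariance matrix.
- A factor equal to the number of candidate models drops out of the rate condition.

*JEL classification:* C2, C13

*Keywords:* Asymptotic optimality, Convexity, Heteroscedasticity, Model averaging

**Abstract.** This note concerns least squares model averaging with independent heteroscedastic errors, when the covariance matrix in a Mallows-type criterion is estimated from the averaged residuals. Zhao, Zhang and Gao (2016) proved that this method is asymptotically optimal under conditions on the error moments and on the risks, leverages and dimensions of the candidate models. We give a short, self-contained proof, which needs no uniform approximation of the loss by the risk. It also weakens their condition on the risks by a factor equal to the number of models, with the other assumptions unchanged.

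## 1. Introduction

A model average estimator is called asymptotically optimal if the ratio of its squared loss to the smallest loss over all weights tends to one in probability. Hansen (2007) established this property for Mallows model averaging with nested models and discrete weights, and Wan et al. (2010) extended it to non-nested models and continuous weights. For heteroscedastic errors, Hansen and Racine (2012) treated the jackknife criterion and Liu and Okui (2013) a robust $C_p$ criterion. Zhao et al. (2016) treated model averaging with averaging covariance matrix (MAACM), in which the covariance estimate itself depends on the weights. Later analyses of the Mallows criterion include Zhang (2021) and Peng (2025, 2026).

This note simplifies the proof of the theorem of Zhao et al. (2016). Their argument measures every error against the risk, so it must show that the ratio of loss to risk tends to one uniformly in the weights. We compare the criterion directly with the loss. It is then enough to know that the smallest loss is not of smaller order than the smallest risk. This follows by taking the inner product of each candidate's estimation error with a single vector, the estimation error at the risk-minimizing weights. The proof therefore needs only two scalar random variables per model and no sum over pairs of models, which is also why the rate condition becomes weaker.

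Section 2 describes the estimator and states the theorem. Section 3 compares the argument with earlier ones. The Appendix gives the complete proof, including the one moment inequality that it uses.

## 2. The estimator and its asymptotic optimality

As in Zhao et al. (2016), let

$$y_i=\mu_i+\epsilon_i=\mathbf X_i^{\mathrm T}\boldsymbol\beta+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $\mathbf X_i$ may have countably many components. In vector form, $\mathbf y=\boldsymbol\mu+\boldsymbol\epsilon$. Given the regressors $\mathbf X$, the errors are independent with mean zero and covariance matrix $\boldsymbol\Omega=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$. For independent observations, the moments of $\epsilon_i$ given $\mathbf X$ are its moments given $\mathbf X_i$.

There are $S_n$ candidate models, not necessarily nested. Model $s$ uses $p_s$ linearly independent columns of $\mathbf X$, and $\mathbf P_s$ is the orthogonal projection onto their span. For $\mathbf w$ in $\mathcal W=\{\mathbf w\in[0,1]^{S_n}:\sum_s w_s=1\}$, put $\mathbf P(\mathbf w)=\sum_s w_s\mathbf P_s$ and $\widehat{\boldsymbol\mu}(\mathbf w)=\mathbf P(\mathbf w)\mathbf y$. The loss is $L_n(\mathbf w)=\|\widehat{\boldsymbol\mu}(\mathbf w)-\boldsymbol\mu\|^2$, and the risk is

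$$R_n(\mathbf w)=E\{L_n(\mathbf w)\mid\mathbf X\}=\|\mathbf P(\mathbf w)\boldsymbol\mu-\boldsymbol\mu\|^2+\operatorname{trace}\{\mathbf P(\mathbf w)\boldsymbol\Omega\mathbf P(\mathbf w)\}.\tag{2}$$

Let $\widehat{\boldsymbol\Omega}(\mathbf w)$ be the diagonal matrix formed from the squared entries of $\mathbf y-\widehat{\boldsymbol\mu}(\mathbf w)$. The MAACM weight vector $\widehat{\mathbf w}$ is any measurable minimizer over $\mathcal W$ of

$$\widehat C_n(\mathbf w)=\|\mathbf y-\widehat{\boldsymbol\mu}(\mathbf w)\|^2+2\operatorname{trace}\{\mathbf P(\mathbf w)\widehat{\boldsymbol\Omega}(\mathbf w)\}.\tag{3}$$

Write $r_s$ for the risk of model $s$ alone, $\xi_n=\min_{\mathbf w\in\mathcal W}R_n(\mathbf w)$ and $\widetilde p=\max_s p_s$. Limits are taken as $n\to\infty$, and conditions involving $\mathbf X$ are required almost surely.

**Condition (C.1′).** *For some integer $G\ge1$ and constants $\kappa<\infty$ and $\bar\sigma^2>0$,*

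$$\max_i E(\epsilon_i^{4G}\mid\mathbf X)\le\kappa,\qquad \xi_n^{-2G}\sum_{s=1}^{S_n}r_s^G\to0,\qquad \min_i\sigma_i^2\ge\bar\sigma^2 .$$

**Condition (C.2).** *For some constant $c$, $(\mathbf P_s)_{ii}\le cp_s/n$ for all $s$ and $i$.*

**Condition (C.3).** $\widetilde p^{\,2}/n=O(1)$.

Conditions (C.2) and (C.3) are those of Zhao et al. (2016). Their Condition (C.1) is (C.1′) with the middle requirement strengthened to

$$S_n\,\xi_n^{-2G}\sum_{s=1}^{S_n}r_s^G\to0.\tag{4}$$

The following result therefore contains their Theorem 1.

**Theorem 1.** *If Conditions (C.1′), (C.2) and (C.3) hold, then*

$$\frac{L_n(\widehat{\mathbf w})}{\inf_{\mathbf w\in\mathcal W}L_n(\mathbf w)}\to1\quad\text{in probability.}\tag{5}$$

To see what is gained, suppose that $\xi_n\to\infty$ and that the $r_s$ are uniformly of order $\xi_n$. Then (4) requires $S_n=o(\xi_n^{G/2})$, whereas (C.1′) allows $S_n=o(\xi_n^{G})$.

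The same proof covers the Mallows criterion with known covariance matrix.

**Corollary 1.** *Under Condition (C.1′) alone, (5) holds with $\widehat{\mathbf w}$ replaced by any measurable minimizer over $\mathcal W$ of $C_n(\mathbf w)=\|\mathbf y-\widehat{\boldsymbol\mu}(\mathbf w)\|^2+2\operatorname{trace}\{\mathbf P(\mathbf w)\boldsymbol\Omega\}$.*

## 3. Comparison with earlier proofs

The only earlier proof of the MAACM theorem that we know is the original one, which has two parts.

The first part, display (A.2) of Zhao et al. (2016), imports two uniform laws from the proof of Theorem 1′ of Wan et al. (2010). One of them is $\sup_{\mathbf w}|L_n(\mathbf w)/R_n(\mathbf w)-1|=o_p(1)$. Because the loss is quadratic in $\mathbf w$, its proof takes union bounds over pairs of models, and these produce the leading factor $S_n$ in (4). We neither use nor prove this law. Inequality (A.4) below takes its place.

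The second part bounds $\widehat C_n-C_n$ by five suprema and estimates each of them. One of these estimates uses the uniform law again. Our proof of Theorem 1 does not pass through $C_n$. After the identity (A.6), the Cauchy–Schwarz inequality disposes of the remaining terms that come from estimating $\boldsymbol\Omega$. The two uniform laws and five suprema are thus replaced by one moment bound, one convexity inequality and one identity.

The closest later results do not contain the theorem. Zhang (2021) proves loss optimality of the Mallows criterion under fourth moments and $S_n^2/\xi_n\to0$. That rate condition does not restrict the individual risks, so it is not superseded here, but it is not implied by (4) when $G\ge2$. Peng (2026) obtains sharp oracle inequalities for the Mallows criterion by chaining and Maurey sampling, with i.i.d. sub-Gaussian errors. For homoscedastic errors and $G=1$, Peng (2025, Corollary 1) removes the factor $S_n$ from (4) for optimality in *risk*, where the benchmark is $\xi_n$. Our Corollary 1 removes it for optimality in *loss*, where the benchmark is random and must be bounded from below.

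Several ingredients are borrowed:

- Bounding a term that is linear in $\mathbf w$ by its values at the vertices of $\mathcal W$ follows Wan et al. (2010).
- Quadratic forms with zero diagonal are familiar from jackknife averaging (Hansen and Racine, 2012). The matrices $\mathbf Q_s$ below already appear in Zhao et al. (2016).
- The first-order condition in Step 2, and the use of a hyperplane to bound the distance to a convex set, are classical (see, e.g., Wolfe, 1976). Cui and Yang (2026) use the same directional derivative of the risk to study the gain of averaging over selection.
- Lemma 1 is a form of the inequalities of Whittle (1960), proved here by a standard martingale argument. Rio (2009) gives (A.1) with the sharp constant.

What we have not seen elsewhere is the use of the first-order condition for the risk to bound the smallest realized loss from below, in place of a uniform law.

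## Appendix. Proofs of Theorem 1 and Corollary 1

Fix a realization of the regressors for which the conditions hold. All expectations and probabilities below are conditional on it. The unconditional statement (5) then follows by bounded convergence. If the limit in (C.1′) holds only in probability, apply the same argument along almost surely convergent subsequences.

Write $\|\cdot\|_F$ for the Frobenius norm, and $\|U\|_q=(E|U|^q)^{1/q}$ for a random variable $U$. The letter $K$ denotes constants that depend only on $G$ and $\kappa$.

**Lemma 1.** *Let $f=a_0+\mathbf a^{\mathrm T}\boldsymbol\epsilon+\boldsymbol\epsilon^{\mathrm T}\mathbf A\boldsymbol\epsilon$ have non-random coefficients, where the $\epsilon_i$ are independent, $E\epsilon_i=0$ and $E\epsilon_i^{4G}\le\kappa$. Then*

$$E(f-Ef)^{2G}\le K(\|\mathbf a\|^2+\|\mathbf A\|_F^2)^G.$$

*Proof.* Put $q=2G$. Suppose that $E(D\mid U)=0$ and that $x=\|U\|_q$ and $z=\|D\|_q$ are finite. In the binomial expansion of $E(U+D)^q$, the term linear in $D$ vanishes. Hölder's inequality applied to the other terms gives

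$$E(U+D)^q\le x^q+2^qz^2\max(x,z)^{q-2}\le(x^2+2^qz^2)^{G}.$$

By induction, martingale differences $D_i$ satisfy

$$\Big\|\sum_i D_i\Big\|_q^2\le2^q\sum_i\|D_i\|_q^2.\tag{A.1}$$

Now $f-Ef$ is the sum of the martingale differences

$$D_i=a_i\epsilon_i+A_{ii}(\epsilon_i^2-E\epsilon_i^2)+\epsilon_i\sum_{j<i}(A_{ij}+A_{ji})\epsilon_j .$$

The inner sum is independent of $\epsilon_i$, and (A.1) applies to it. Hence

$$\|D_i\|_q^2\le K\Big\{a_i^2+A_{ii}^2+\sum_{j<i}(A_{ij}^2+A_{ji}^2)\Big\}.$$

A second application of (A.1) proves the lemma. ∎

**Proof of Theorem 1.** Write the estimation error as

$$\mathbf u(\mathbf w)=\widehat{\boldsymbol\mu}(\mathbf w)-\boldsymbol\mu=\sum_s w_s\mathbf u_s,\qquad \mathbf u_s=\mathbf b_s+\mathbf P_s\boldsymbol\epsilon,\qquad \mathbf b_s=\mathbf P_s\boldsymbol\mu-\boldsymbol\mu .$$

Let $\mathbf w^*$ be a non-random minimizer of $R_n$ over $\mathcal W$. Put $\mathbf P_*=\mathbf P(\mathbf w^*)$, $\mathbf b_*=\mathbf P_*\boldsymbol\mu-\boldsymbol\mu$ and $\mathbf u_*=\mathbf b_*+\mathbf P_*\boldsymbol\epsilon$, so that $E\|\mathbf u_*\|^2=\xi_n$. Let $\mathbf Q_s$ be the diagonal part of $\mathbf P_s$, and let $\ell_n=\min_{\mathbf w\in\mathcal W}L_n(\mathbf w)$.

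By (2),

$$\|\mathbf b_s\|^2+\bar\sigma^2p_s\le r_s,\qquad \|\mathbf b_*\|^2\le\xi_n\le r_s.\tag{A.2}$$

In particular $\xi_n^{-G}\le\xi_n^{-2G}\sum_s r_s^G$, so $\xi_n\to\infty$.

*Step 1: two random variables per model.* Define

$$\begin{aligned}
Z_s&=\boldsymbol\epsilon^{\mathrm T}\mathbf u_s-\boldsymbol\epsilon^{\mathrm T}\mathbf Q_s\boldsymbol\epsilon=\mathbf b_s^{\mathrm T}\boldsymbol\epsilon+\boldsymbol\epsilon^{\mathrm T}(\mathbf P_s-\mathbf Q_s)\boldsymbol\epsilon,\\
V_s&=\mathbf u_*^{\mathrm T}\mathbf u_s=\mathbf b_*^{\mathrm T}\mathbf b_s+(\mathbf P_*\mathbf b_s+\mathbf P_s\mathbf b_*)^{\mathrm T}\boldsymbol\epsilon+\boldsymbol\epsilon^{\mathrm T}\mathbf P_*\mathbf P_s\boldsymbol\epsilon,
\end{aligned}$$

and let $M_n=\max_s\max\{|Z_s|,|V_s-EV_s|\}$. Since $\mathbf P_s-\mathbf Q_s$ has zero diagonal, $EZ_s=0$.

The matrices $\mathbf P_s$ and $\mathbf P_*$ have operator norm at most one. So by (A.2), in both $Z_s$ and $V_s$ the vector in the linear term has squared norm at most $4r_s$. The matrix in the quadratic term has squared Frobenius norm at most $\|\mathbf P_s\|_F^2=p_s\le r_s/\bar\sigma^2$. Bounding the maximum by a sum and using Lemma 1 and (C.1′), we obtain

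$$EM_n^{2G}\le K(4+\bar\sigma^{-2})^G\sum_s r_s^G=o(\xi_n^{2G}),\qquad\text{so}\qquad M_n/\xi_n=o_p(1).\tag{A.3}$$

*Step 2: a lower bound on the smallest loss.* Since $\mathcal W$ is convex, the function $t\mapsto E\|\mathbf u_*+t(\mathbf u_s-\mathbf u_*)\|^2$ on $[0,1]$ is smallest at $t=0$. Its derivative there is $2(EV_s-\xi_n)$, so $EV_s\ge\xi_n$ for every $s$. The Cauchy–Schwarz inequality now gives, for all $\mathbf w\in\mathcal W$,

$$\|\mathbf u_*\|\,L_n(\mathbf w)^{1/2}\ \ge\ \mathbf u_*^{\mathrm T}\mathbf u(\mathbf w)=\sum_s w_sV_s\ \ge\ \xi_n-M_n.\tag{A.4}$$

By (A.3), the event $M_n\le\xi_n/2$ has probability tending to one. On this event, (A.4) shows that $\ell_n>0$ and $\xi_n/\ell_n\le4\|\mathbf u_*\|^2/\xi_n$. The last quantity has mean $4$, so Markov's inequality yields

$$\xi_n/\ell_n=O_p(1).\tag{A.5}$$

*Step 3: comparing the criterion with the loss.* For $\mathbf w\in\mathcal W$, abbreviate $\mathbf u=\mathbf u(\mathbf w)$ and $\mathbf Q=\sum_s w_s\mathbf Q_s$. The residual vector is $\boldsymbol\epsilon-\mathbf u$, so (3) reads $\widehat C_n(\mathbf w)=(\boldsymbol\epsilon-\mathbf u)^{\mathrm T}(\mathbf I+2\mathbf Q)(\boldsymbol\epsilon-\mathbf u)$. Expanding gives

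$$\widehat C_n(\mathbf w)-\|\boldsymbol\epsilon\|^2-L_n(\mathbf w)=-2\sum_s w_sZ_s-4\boldsymbol\epsilon^{\mathrm T}\mathbf Q\mathbf u+2\mathbf u^{\mathrm T}\mathbf Q\mathbf u.\tag{A.6}$$

The operator norm of $\mathbf Q$ is at most $\rho_n=\max_{s,i}(\mathbf P_s)_{ii}$, and $\|\mathbf u\|^2=L_n(\mathbf w)\ge\ell_n$. When $\ell_n>0$, the right side of (A.6) is therefore at most $\delta_nL_n(\mathbf w)$ in absolute value, where

$$\delta_n=\frac{2M_n}{\ell_n}+\frac{4\rho_n\|\boldsymbol\epsilon\|}{\ell_n^{1/2}}+2\rho_n$$

does not depend on $\mathbf w$.

Conditions (C.2) and (C.3) give $\rho_n=O(n^{-1/2})$. Since $E\|\boldsymbol\epsilon\|^2\le Kn$, we have $\rho_n\|\boldsymbol\epsilon\|=O_p(1)$. Together with (A.3), (A.5) and $\xi_n\to\infty$, this shows that $\delta_n=o_p(1)$.

Finally, $\widehat C_n(\widehat{\mathbf w})$ is no larger than the value of $\widehat C_n$ at a minimizer of $L_n$. Hence

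$$(1-\delta_n)L_n(\widehat{\mathbf w})\le\widehat C_n(\widehat{\mathbf w})-\|\boldsymbol\epsilon\|^2\le(1+\delta_n)\ell_n .$$

With probability tending to one, therefore, $1\le L_n(\widehat{\mathbf w})/\ell_n\le(1+\delta_n)/(1-\delta_n)$. This proves (5). ∎

**Proof of Corollary 1.** Redefine $Z_s=\mathbf b_s^{\mathrm T}\boldsymbol\epsilon+\boldsymbol\epsilon^{\mathrm T}\mathbf P_s\boldsymbol\epsilon-\operatorname{trace}(\mathbf P_s\boldsymbol\Omega)$. This variable has mean zero and obeys the coefficient bounds of Step 1. Thus (A.3) and (A.5), which used only (C.1′), still hold. Identity (A.6) becomes

$$C_n(\mathbf w)-\|\boldsymbol\epsilon\|^2-L_n(\mathbf w)=-2\sum_s w_sZ_s,$$

and the last paragraph of Step 3 applies to $C_n$ with $\delta_n=2M_n/\ell_n$. ∎

## References

Cui, B., Yang, Y., 2026. Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction. arXiv:2611.40981.

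Hansen, B.E., 2007. Least squares model averaging. Econometrica 75, 1175–1189.

Hansen, B.E., Racine, J.S., 2012. Jackknife model averaging. J. Econometrics 167, 38–46.

Liu, Q., Okui, R., 2013. Heteroskedasticity-robust $C_p$ model averaging. Econom. J. 16, 463–472.

Peng, J., 2025. Mallows-type model averaging: Non-asymptotic analysis and all-subset combination. arXiv:2505.02637.

Peng, J., 2026. Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Rio, E., 2009. Moment inequalities for sums of dependent random variables under projective conditions. J. Theoret. Probab. 22, 146–163.

Wan, A.T.K., Zhang, X., Zou, G., 2010. Least squares model averaging by Mallows criterion. J. Econometrics 156, 277–283.

Whittle, P., 1960. Bounds for the moments of linear and quadratic forms in independent variables. Theory Probab. Appl. 5, 302–305.

Wolfe, P., 1976. Finding the nearest point in a polytope. Math. Program. 11, 128–149.

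Zhang, X., 2021. A new study on asymptotic optimality of least squares model averaging. Econometric Theory 37, 388–407.

Zhao, S., Zhang, X., Gao, Y., 2016. Model averaging with averaging covariance matrix. Econom. Lett. 145, 214–217.
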